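\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,fullpage,enumitem,tikz}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cim}{\mathrm{CIM}}
\newcommand{\dags}{\mathfrak{G}_{n,k}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\conv}{\mathrm{conv}}
\DeclareMathOperator{\dist}{dist}
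\DeclareMathOperator{\diam}{diam}

\title{The Diameter of Degree-Bounded Characteristic Imset Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The vertices of the degree-bounded characteristic imset polytope are the Markov equivalence classes of directed acyclic graphs on $n$ nodes with at most $k$ parents per node. Its edges are the moves available to a simplex-type algorithm for causal discovery. We determine its diameter up to an absolute additive constant. While the diameter is linear in $n$ for $k=1$, for every $k\ge2$ it equals $\log_k n+\log_\rho n+O(1)$, where $\rho=k-1+\sqrt{(k-1)^2+1}$. For $k\geq 2$ we also show that any two connected graphs are at bounded distance, and we determine the distance between any two vertices up to an absolute constant factor.
\end{abstract}

\maketitle

\section{Introduction}

\noindent A directed acyclic graph (DAG) on the node set $[n]$ specifies a statistical model for $n$ random variables, and \emph{causal discovery} is the task of recovering the graph from samples. Observational data identify a DAG only up to \emph{Markov equivalence} \cite{VP}. Score-based methods such as Greedy Equivalence Search \cite{Chi} therefore travel through the set of equivalence classes, one move at a time.

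Studen\'y, Hemmecke and Lindner \cite{SHL,HLS} represented the class of a DAG $\cg$ by a $0/1$ vector $\bc_\cg$, its \emph{characteristic imset}, in which the usual scores are affine. The edges of the convex hull $\cim_n$ of these vectors form a canonical set of moves. They were first examined, in affinely equivalent coordinates, by Studen\'y, Vomlel and Hemmecke \cite{SVH}. Linusson, Restadh and Solus showed that several greedy algorithms walk along these edges, and found further families of edges \cite{LRS1,LRS2}. Restadh \cite{Res} proved polynomial upper bounds of low degree on the diameters of $\cim_n$ and of its faces with a fixed skeleton.

In practice the search is often restricted to graphs with few parents per node. Coons, Hollering and Chakrabarty Paul \cite{CHP} recently introduced the corresponding face of $\cim_n$,
\[
\cim_{n,k}=\conv(\bc_\cg:\cg\in\dags),
\]
where $\dags$ consists of the DAGs on $[n]$ of maximum in-degree at most $k$. They identify $\cim_{n,1}$ with the forest polytope of the complete graph and construct many facets of $\cim_{n,2}$. With the simplex method in mind, they close by proposing a study of the edges.

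We ask what the degree bound does to distances. \emph{How many moves are needed to pass from one class to another, if no node may ever have more than $k$ parents?} Bounds for $\cim_n$ do not answer this, because a short path need not stay in a given face. The best bound we know of that follows from earlier work is linear in $n$. By Naddef's theorem \cite{Nad}, the distance between two vertices of a $0/1$ polytope is at most the number of coordinates in which they differ, which here is at most $2(2^k-1)n$. For $k=1$ linear growth is the truth, since an edge of the forest polytope changes the size of a forest by at most one.

In this paper we show that a second parent makes the diameter logarithmic, and we find it up to an additive constant. For all $n,k\ge2$,
\[
\diam\cim_{n,k}=\log_k n+\log_\rho n+O(1),\qquad \rho=k-1+\sqrt{(k-1)^2+1}.
\]
In particular, $\cim_{n,2}$ has diameter $\log_2n+\log_{1+\sqrt2}n+O(1)$. The error term is absolute, so $k$ may grow with $n$. The reason for the formula is that the only serious obstacle to a short path is disconnection. Any two connected DAGs are at bounded distance. However, one move can alter parent sets in only one component, and that component can absorb only a limited number of others. Its optimal growth rate is $k$ when it absorbs isolated nodes, and $\rho$ when it absorbs the arcs of a matching. A path from the empty graph to a maximum matching must build a large component at the first rate and dismantle it at the second. The same ideas give every distance up to a constant factor in terms of component sizes.

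Section~\ref{sec:prelim} collects background on polytopes and DAGs. Section~\ref{sec:dist} states the main theorems and gives a test for edges. Section~\ref{sec:rewire} constructs a family of edges which rewire an entire component, and Section~\ref{sec:upper} assembles them into short paths. Section~\ref{sec:lower} proves a restriction that holds for all edges and completes the proofs. The last section discusses the simplex method and some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs of Polytopes}
The vertices and edges of a polytope form a connected graph. Distance, \emph{diameter} and \emph{radius} always refer to this graph. We use two standard facts, for which see \cite{Zie}.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} If a convex combination of vertices with positive weights lies on a face, then all of these vertices lie on that face.
\item\label{P2} Every point of a polytope is a convex combination, with positive weights, of all vertices of the smallest face containing it.
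\end{enumerate}

\subsection{Directed Acyclic Graphs and Their Imsets}
We reserve the words vertex and edge for polytopes, and say that a DAG has \emph{nodes} and \emph{arcs}. We write $S+v$ for $S\cup\{v\}$, $S-v$ for $S\setminus\{v\}$, and $\cg[S]$ for an induced subgraph. Adjacency and connectivity refer to the skeleton, which is the underlying undirected graph. A \emph{component} is the node set of a connected component, and it is \emph{nontrivial} if it has at least two nodes. A \emph{source} has no parents and a \emph{sink} has no children. Every node is its own ancestor. An \emph{unshielded collider} is a pair of arcs $x\to v\leftarrow y$ with $x$ and $y$ distinct and nonadjacent, and we then call $v$ a \emph{center}.

Let $S\subseteq[n]$ with $|S|\ge2$. A \emph{head} of $S$ in $\cg$ is a node $v\in S$ with $S-v\subseteq\pa_\cg(v)$. The characteristic imset has $\bc_\cg(S)=1$ if $S$ has a head in $\cg$, and $\bc_\cg(S)=0$ otherwise. This value depends only on $\cg[S]$, and it is $1$ when $S$ is a clique. A set has at most one head, which gives the familiar decomposition (compare \cite{CHS})
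\begin{equation}\label{eq:sum}
\bc_\cg=\sum_{v\in[n]}\be_{v|\pa_\cg(v)},\qquad\text{where}\quad \be_{v|P}=\sum_{\emptyset\ne S\subseteq P}\be_{S+v}
\end{equation}
and the $\be_S$ are the standard basis vectors. We write $\cg\sim\ch$ for Markov equivalence.

\begin{theorem}[\cite{VP,SHL,HLS}]\label{thm:equiv}
For DAGs $\cg$ and $\ch$ on the same nodes, the following are equivalent: $\cg\sim\ch$; the two DAGs have equal skeletons and equal sets of unshielded colliders; $\bc_\cg$ and $\bc_\ch$ agree on all sets of size $2$ and $3$; $\bc_\cg=\bc_\ch$.
\end{theorem}

\section{Distances in Degree-Bounded CIM Polytopes}\label{sec:dist}

\noindent From now on $n,k\ge2$ and $\rho=k-1+\sqrt{(k-1)^2+1}$. Thus
\begin{equation}\label{eq:rho}
\rho^2=2(k-1)\rho+1\qquad\text{and}\qquad k<\rho<2k-1.
\end{equation}

\begin{definition}
For $\cg,\ch\in\dags$, let $\dist(\cg,\ch)$ be the distance between $\bc_\cg$ and $\bc_\ch$ in $\cim_{n,k}$. The two DAGs are \emph{neighbors} if this distance is $1$. A \emph{step} replaces a DAG by a neighbor.
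\end{definition}

Passing to a Markov equivalent DAG costs no steps. Our main result is the following.

\begin{theorem}\label{thm:diam}
For all $n,k\ge2$,
\[
\log_kn+\log_\rho n-7\;\le\;\diam\cim_{n,k}\;\le\;\log_kn+\log_\rho n+64 .
\]
The lower bound holds for the distance between the empty graph and any DAG consisting of $\lfloor n/2\rfloor$ disjoint arcs.
\end{theorem}

We have not optimized the two constants. To describe the other distances, let $\sigma_\cg(q)$ be the number of nodes in the $q$ largest components of $\cg$, with $\sigma_\cg(q)=n$ if there are fewer than $q$ components. Define
\begin{equation}\label{eq:s}
s_0=1,\qquad s_{i+1}=\sigma_\cg(ks_i),\qquad \tau_\cg(w)=\min\{i:s_i\ge w\}.
\end{equation}
Since $s_{i+1}\ge\min(n,ks_i)$, the number $\tau_\cg(w)$ is finite for $w\le n$. Call a set $C$ \emph{shared} by $\cg$ and $\ch$ if it is a component of both and $\cg[C]\sim\ch[C]$.

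\begin{theorem}\label{thm:all}
Let $\cg,\ch\in\dags$ be inequivalent, let $w$ be the number of nodes outside their shared components, and let $\tau=\tau_\cg(w)+\tau_\ch(w)$. Then
\[
\tfrac14(\tau-2)\le\dist(\cg,\ch)\le5\tau+62 .
\]
\end{theorem}

Here $w\ge2$, so $\tau\ge2$ and the theorem determines the distance up to an absolute factor. Both theorems are proved in Section~\ref{ssec:proofs}.

It is convenient to certify edges in probabilistic language. A random element $\ck$ of $\dags$ is \emph{balanced between $\cg$ and $\ch$} if $\mathbb E\,\bc_\ck=\frac12(\bc_\cg+\bc_\ch)$. We always discard outcomes of probability zero. The following test is immediate from \ref{P2}.

\begin{lemma}\label{lem:test}
Let $\cg,\ch\in\dags$ be inequivalent. If $\bc_\ck$ takes only the values $\bc_\cg$ and $\bc_\ch$ whenever $\ck$ is balanced between $\cg$ and $\ch$, then $\cg$ and $\ch$ are neighbors.
\end{lemma}

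If $\ck$ is balanced, then $\bc_\ck$ agrees with $\bc_\cg$ and $\bc_\ch$ wherever these agree, and each other coordinate is $1$ with probability $\frac12$. We will use repeatedly that two events of probability $\frac12$ are equal if one contains the other, and complementary if they are disjoint.

As a first application we record two elementary moves. Part (a) is known \cite{SVH,LRS1}, and moves that add several parents to one node are considered in \cite{Res}.

\begin{lemma}\label{lem:elem}
Let $\cg,\ch\in\dags$, where $\ch$ is obtained from $\cg$ by giving a node $v$ a set $P$ of new parents. Then $\cg$ and $\ch$ are neighbors if
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|P|=1$, or
\item $|P|\ge2$, the node $v$ is a source of $\cg$, and $P$ has no head in $\cg$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ck$ be balanced between $\cg$ and $\ch$.

(a) Let $P=\{u\}$. The sets of size at most $3$ on which $\bc_\cg$ and $\bc_\ch$ differ are $\{u,v\}$ and the sets $\{u,v,z\}$ with $z\in\pa_\cg(v)$. If $z$ is adjacent to $u$, then $\bc_\ck(\{u,v\})\le\bc_\ck(\{u,v,z\})$, because a triangle has a head. If not, then only $v$ can be a head of the triple, and the reverse inequality holds. So all these coordinates of $\bc_\ck$ are equal, and Theorem~\ref{thm:equiv} gives $\bc_\ck\in\{\bc_\cg,\bc_\ch\}$.

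(b) The imsets differ on the sets $S+v$ with $\emptyset\ne S\subseteq P$. Since $P$ has no head in $\ck$, only $v$ can be a head of $P+v$. Hence $\bc_\ck(P+v)\le\bc_\ck(S+v)$ for all such $S$, and again all these coordinates are equal.
\end{proof}

In particular, up to $k+1$ components can be joined in one step, by giving a source of the first component one parent in each of the others.

\section{An Edge of $\cim_{n,k}$ for Each Rewiring}\label{sec:rewire}

\noindent In this section we construct edges along which many parent sets change together. The smallest case shows the mechanism.

\begin{example}
Let $\cg$ be $1\to3\leftarrow2$, with $4$ and $5$ isolated, and let $\ch$ be $4\to1\leftarrow3\to2\leftarrow5$. A balanced $\ck$ contains each of the three unshielded colliders with probability $\frac12$. The collider at $1$ needs the arc $3\to1$ and the collider at $3$ needs $1\to3$, so these events are complementary. The same holds for the colliders at $2$ and $3$. Thus the two colliders of $\ch$ occur together. They force the adjacencies $14$ and $25$, which therefore occur exactly when they do. So $\cg$ and $\ch$ are neighbors.
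\end{example}

In general we must take care of the arcs whose direction is not determined by the equivalence class. Call a node \emph{settled} if one of its ancestors is a center, and \emph{free} otherwise. Children of settled nodes are settled, parents of free nodes are free, and all sources are free. The components of the subgraph induced on the free nodes are called \emph{blocks}. The next lemma belongs to the standard theory of essential graphs \cite{AMP,Meek}, and we include its short proof.

\begin{lemma}\label{lem:settled}
\begin{enumerate}[label=\textup{(\alph*)}]
\item A connected DAG without unshielded colliders has a unique source, which is therefore an ancestor of every node.
\item Let $v$ be a settled node of $\cg$ that is not a center, and let $B$ contain all other ancestors of $v$. Then $\cg$ has arcs $g\to h\to v$ such that $h$ is settled, $g$ is not adjacent to $v$, and every DAG equivalent to $\cg[B]$ contains $g\to h$.
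\end{enumerate}
\end{lemma}

\begin{proof}
(a) A shortest path in the skeleton between two sources would contain an unshielded collider.

(b) Let $x_0\to\dots\to x_\ell=v$ be a shortest directed path from a center to $v$. Then $\ell\ge1$ and $x_1$ is not a center. So, of two nonadjacent parents of $x_0$, at least one is not adjacent to $x_1$. Call it $x_{-1}$. By this choice and by minimality, $x_{j-1}$ and $x_{j+1}$ are nonadjacent for $0\le j<\ell$. A DAG equivalent to $\cg[B]$ contains $x_{-1}\to x_0$, since this arc lies in an unshielded collider. For $0\le j\le\ell-2$, the arc $x_{j-1}\to x_j$ forces $x_j\to x_{j+1}$, since no new unshielded collider may arise. Take $g=x_{\ell-2}$ and $h=x_{\ell-1}$.
\end{proof}

Let $X$ be a component of $\cg$ that contains a settled node. List its settled nodes in a topological order $v_1,\dots,v_\ell$, and call $r=v_\ell$ the \emph{root}. Let $N$ be the set of nodes of $X-r$ that are settled or are sources. For $0\le j\le\ell$, let $X_j$ consist of $v_1,\dots,v_j$ and the free nodes of $X$. Each component of $\cg[X_j]$ contains all ancestors of its nodes. Its \emph{top} is its unique source if it is a block, and its last settled node otherwise. Whenever a component of $\cg[X_{j-1}]$ with top $t$ contains a parent of $v_j$, set $\pi(t)=v_j$. Since $\cg[X]$ is connected, this defines $\pi$ on all of $N$. The arcs $\pi(t)\to t$ form a tree rooted at $r$. It is the elimination tree of sparse matrix theory \cite{Liu}, formed after each block has been contracted to its source.

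\begin{definition}\label{def:rewire}
With this notation, choose a possibly empty set $Z$ of free nodes of $X$ that are not sources and have a settled child. For $a\in Z$, let $\pi(a)$ be such a child. For each $u\in N\cup Z$ choose a nonempty set $W_u\subseteq[n]\setminus X$, and put $W_u=\emptyset$ for the other $u\in X$. Let $\cg^\circ$ be obtained from $\cg$ by deleting all arcs into $v_1,\dots,v_\ell$. Let $\ch$ be obtained from $\cg^\circ$ by giving each $u\in N\cup Z$ the new parents $W_u+\pi(u)$. We call $\ch$ a \emph{rewiring} of $X$ if
\begin{equation}\label{eq:disjoint}
W_u\cap W_{u'}=\emptyset\quad\text{whenever $u,u'\in X$ are adjacent in $\ch$.}
\end{equation}
\end{definition}

Figure~\ref{fig:rewire} shows an example. A rewiring is acyclic: list first the nodes outside $X$, then $v_\ell,\dots,v_1$, and then the free nodes of $X$, using a topological order of $\cg$ in the first and last groups. Note also that $v_1,\dots,v_\ell$ are isolated in $\cg^\circ$.

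\begin{figure}[ht]
\centering
\tikzset{nd/.style={circle,draw,inner sep=0pt,minimum size=4.6mm,font=\scriptsize},
st/.style={nd,fill=violet!25}}
\begin{tikzpicture}[>=stealth]
\node at (-1,0) {$\cg$};
\node[nd] (1) at (0,1) {1}; \node[nd] (2) at (1,1) {2}; \node[nd] (3) at (1,0) {3};
\node[st] (4) at (2,0.5) {4}; \node[st] (5) at (3,1) {5}; \node[st] (6) at (3,0) {6};
\node[nd] at (-1,1) {7}; \node[nd] at (0,0) {8};
\node[nd] at (2,-0.5) {9}; \node[nd] at (4,1) {10};
\foreach \x/\y in {1/2,2/4,3/4,4/5,4/6} \draw[->,thick] (\x)--(\y);
\end{tikzpicture}\qquad\qquad
\begin{tikzpicture}[>=stealth]
\node at (-1,0) {$\ch$};
\node[nd] (1) at (0,1) {1}; \node[nd] (2) at (1,1) {2}; \node[nd] (3) at (1,0) {3};
\node[st] (4) at (2,0.5) {4}; \node[st] (5) at (3,1) {5}; \node[st] (6) at (3,0) {6};
\node[nd] (7) at (-1,1) {7}; \node[nd] (8) at (0,0) {8};
\node[nd] (9) at (2,-0.5) {9}; \node[nd] (10) at (4,1) {10};
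\foreach \x/\y in {1/2,4/3,5/4,6/5,7/1,8/3,9/4,10/5} \draw[->,thick] (\x)--(\y);
\draw[->,thick] (4) to[bend left=18] (1);
\end{tikzpicture}
\caption{A rewiring of $X=\{1,\dots,6\}$ with $r=6$, $N=\{1,3,4,5\}$ and $Z=\emptyset$. The shaded nodes are settled in $\cg$, and the blocks in $X$ are $\{1,2\}$ and $\{3\}$.}
\label{fig:rewire}
\end{figure}

\begin{theorem}\label{thm:rewire}
If $\cg,\ch\in\dags$ and $\ch$ is a rewiring of a component of $\cg$, then $\cg$ and $\ch$ are neighbors.
\end{theorem}

\begin{proof}
The skeletons differ, so $\cg\not\sim\ch$. Let $\ck$ be balanced between $\cg$ and $\ch$.

\textbf{The new parent sets:} For $u\in N\cup Z$, let $F_u=\pa_\ch(u)+u$, and let $Y_u$ be the event that $F_u$ has a head in $\ck$. Since $F_u$ meets at least two components of $\cg$, this event has probability $\frac12$. We claim that $\pa_\ck(u)=\pa_\ch(u)$ on $Y_u$.

The set $\pa_\ch(u)$ is the union of the nonempty sets $W_u$ and $\pa_\ch(u)\cap X$. No arc joins these two sets in $\cg$, nor in $\ch$ by \eqref{eq:disjoint}, and hence none does in $\ck$. So the head of $F_u$ in $\ck$ must be $u$. If $u$ had a further parent $x$ in $\ck$, then $F_u+x$ would have a head in $\ck$, and hence in $\ch$. That head could only be $x$. Then $x$ would be a child of $u$ in $\ch$, so $x\in X$ and $W_u\subseteq W_x$, contrary to \eqref{eq:disjoint}. This proves the claim.

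Let $\ck'$ be obtained from $\ck$ by deleting the arcs from $W_u+\pi(u)$ to $u$, for each $u$ such that $Y_u$ occurs. Put $\bd_u=\be_{u|\pa_\ch(u)}-\be_{u|\pa_{\cg^\circ}(u)}$. By \eqref{eq:sum},
\begin{equation}\label{eq:strip}
\bc_\ch=\bc_{\cg^\circ}+\sum_{u\in N\cup Z}\bd_u,\qquad
\bc_\ck=\bc_{\ck'}+\sum_{u\in N\cup Z}\mathbf 1_{Y_u}\bd_u .
\end{equation}
Taking expectations shows that $\ck'$ is balanced between $\cg$ and $\cg^\circ$. In particular, a set without a head in $\cg$ has no head in $\ck'$. Moreover, each $u\in N$ is a source of $\ck'$ on $Y_u$.

\textbf{Induction along the tree:} We show by induction on $j$ that for every component $B$ of $\cg[X_j]$ there is an event $Y_B$ of probability $\frac12$ with the following properties.
\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} $Y_u=Y_B$ for all $u\in B\cap N$.
\item\label{I2} On $Y_B$ we have $\ck'[B]\sim\cg^\circ[B]$, and the top of $B$ is an ancestor in $\ck$ of all of $B$.
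\item\label{I3} On the complement of $Y_B$ we have $\ck'[B]\sim\cg[B]$.
\end{enumerate}
If $B$ is a block with source $s$, take $Y_B=Y_s$. Here $\ck'[B]$ is always equivalent to $\cg[B]=\cg^\circ[B]$. On $Y_s$ the node $s$ is a source of $\ck'[B]$, so Lemma~\ref{lem:settled}(a) gives \ref{I2}.

For the inductive step, let $v=v_j$ and $P=\pa_\cg(v)$. Let $B_1,\dots,B_q$ be the components of $\cg[X_{j-1}]$ that meet $P$. The only new component is $B=B_1\cup\dots\cup B_q\cup\{v\}$. We first observe:
\begin{enumerate}
\item[$(\star)$] On $Y_{B_i}$, the node $v$ has no parent in $B_i$ in $\ck$, and every settled node of $B_i$ is isolated in $\ck'[B]$.
\end{enumerate}
Indeed, $\ck$ then has an arc from $v$ to the top of $B_i$ by \ref{I1}, so $v$ is an ancestor of all of $B_i$ by \ref{I2}. This gives the first assertion. A settled node of $B_i$ is isolated in $\ck'[B_i]$ by \ref{I2}. It is not a child of $v$ in $\ck'$, because it is a source of $\ck'$ by \ref{I1}. Finally, $\ck'$ has no arcs between different sets $B_i$. This proves $(\star)$.

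For $\emptyset\ne S\subseteq P$, let $E_S$ be the event that $S+v$ has a head in $\ck'$. It has probability $\frac12$. It suffices to find an event $E$ which equals every $E_S$, is complementary to every $Y_{B_i}$, and on which $v$ has a parent in $\ck'$. For then we let $Y_B$ be the complement of $E$. If $v\ne r$, then $Y_v$ is disjoint from $E$, which gives \ref{I1}. The assertion about ancestors was shown in the proof of $(\star)$. The equivalences in \ref{I2} and \ref{I3} follow because a subset of $B$ with a head in $\cg$ either lies in some $B_i$ or is one of the sets $S+v$.

\emph{Case 1: $v$ is a center.} Choose nonadjacent $y,y'\in P$, and let $Q$ consist of the nodes of $P$ that are not common children of $y$ and $y'$. Then $y,y'\in Q$, and $Q$ has no head in $\cg$, hence none in $\ck'$. So on $E:=E_Q$ all nodes of $Q$ are parents of $v$ in $\ck'$. The set $Q$ meets every $B_i$, since a set $B_i$ containing a child of $y$ contains $y$. By $(\star)$, the event $E$ is therefore complementary to every $Y_{B_i}$. If $S\subseteq Q$, then $E\subseteq E_S$. Otherwise $S$ contains a center, and $(\star)$ gives $E_S\subseteq E$. In both cases $E_S=E$.

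\emph{Case 2: $v$ is not a center.} Then $P$ is a clique, so $q=1$. Let $E$ be the complement of $Y_{B_1}$, and take $g\to h\to v$ from Lemma~\ref{lem:settled}(b), applied to $B_1$. By $(\star)$ we have $E_S=E$ whenever $h\in S$. Suppose that $E$ occurs. Then $h$ and $v$ are adjacent in $\ck'$, and $\ck'$ contains $g\to h$ by \ref{I3}. Since $\{g,h,v\}$ has no head in $\cg$, it follows that $\ck'$ contains $h\to v$. For each $x\in P-h$, the set $\{x,h,v\}$ has a head in $\ck'$. This head is not $h$, so $x$ and $v$ are adjacent in $\ck'$. Together with \ref{I3}, this shows that $P+v$ is a clique in $\ck'$. Hence $E\subseteq E_S$, and so $E=E_S$, for all $S$. The induction is complete.

\textbf{Conclusion:} We now have \ref{I1}--\ref{I3} for $B=X$. Let $a\in Z$. The nodes $a$ and $\pi(a)$ are adjacent in $\cg$, but on $Y_a$ they are not adjacent in $\ck'$. So $Y_a\subseteq Y_X$ by \ref{I3}, and $Y_a=Y_X$. By \eqref{eq:strip}, $\bc_\ck=\bc_\ch$ on $Y_X$ and $\bc_\ck=\bc_\cg$ on its complement. Lemma~\ref{lem:test} finishes the proof.
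\end{proof}

\section{Short Paths from Rewirings}\label{sec:upper}

\noindent Let $m(\cg)$ be the number of non-isolated nodes of $\cg$ and $p(\cg)$ the number of its nontrivial components. For the empty graph we set both numbers equal to $1$. This section proves the following bound.

\begin{theorem}\label{thm:upper}
For all $\cg,\ch\in\dags$,
\[
\dist(\cg,\ch)\le\log_\rho p(\cg)+\log_\rho p(\ch)+\left|\log_k\frac{m(\cg)}{m(\ch)}\right|+64 .
\]
\end{theorem}

\subsection{Connected Graphs}
A rewiring needs some nodes outside the component, so we first explain how to obtain them.

\begin{lemma}\label{lem:release}
In at most three steps, a nontrivial component can be split into an isolated node and one other component, without altering the rest of the DAG.
\end{lemma}

\begin{proof}
Let $v$ be a sink of the component and $P$ its set of parents. If $|P|\ge2$ and $P$ has a head $u$, delete the arc $x\to u$, where $x$ is a sink of the subgraph induced on $P-u$. The subgraph induced on $P$ now has two sinks, so $P$ has no head. Next delete all arcs into $v$. Both moves are steps by Lemma~\ref{lem:elem}. The other nodes of the component now form at most $k$ components, since each of these meets $P$. Join them in one more step if there are several.
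\end{proof}

\begin{proposition}\label{prop:connected}
Suppose that $V$ is a component of both $\cg,\ch\in\dags$ and that the two DAGs agree outside $V$. Then $\dist(\cg,\ch)\le50$. In particular, any two connected DAGs in $\dags$ are at distance at most $50$.
\end{proposition}

\begin{proof}
All moves take place inside $V$. If $|V|\le8$, then by Lemma~\ref{lem:release} we can isolate all nodes of $V$ in at most $21$ steps from either DAG. So let $|V|\ge9$. For $x\in X\subseteq V$, let $\cs(X,x)$ be the DAG whose arcs in $V$ are $x\to y$ for $y\in X-x$.

Starting from $\cg$, use at most $12$ steps to split $V$ into isolated nodes $w_1,\dots,w_4$ and a component $X$. Say that a DAG is \emph{rooted at} $x\in X$ if $w_3$ and $w_4$ are isolated, $w_1$, $w_2$ and $x$ are sources, and every node of $X-x$ has a parent in $X$.

We claim that a DAG rooted at $x$ is within $4$ steps of $\cs(X,x)$. Add the collider $w_1\to x\leftarrow w_2$ to each of the two DAGs, which takes one step each. In both resulting DAGs, the component $X\cup\{w_1,w_2\}$ has the blocks $\{w_1\}$ and $\{w_2\}$, and all of $X$ is settled. A topological order $x=v_1,\dots,v_\ell$ of $X$ in the first DAG is also one in the second. In both it yields $\pi(w_1)=\pi(w_2)=v_1$ and $\pi(v_j)=v_{j+1}$. Let $W_u$ be $\{w_3\}$ or $\{w_4\}$ according to the parity of the depth of $u$ in this tree. The two rewirings coincide, and by Theorem~\ref{thm:rewire} they give a common neighbor. This proves the claim.

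If $X$ has no settled node, our DAG is rooted at some node $r$ by Lemma~\ref{lem:settled}(a). Otherwise rewire $X$, with $Z=\emptyset$ and with $W_u$ equal to $\{w_1\}$ or $\{w_2\}$ according to the parity of the depth. The result is rooted at the root $r$ of the rewiring. Four more steps lead to $\cs(X,r)$. For any $x\in X-r$, reversing the arc $r\to x$ gives an equivalent DAG rooted at $x$, so another four steps lead to $\cs(X,x)$. Finally, add the four arcs $x\to w_i$.

Thus $\cg$ is within $12+1+4+4+4=25$ steps of $\cs(V,x)$ for all but at most four nodes $x\in V$. The same is true of $\ch$, and since $|V|\ge9$, some $x$ serves for both.
\end{proof}

\subsection{Merging Components}
To \emph{merge} some components is to pass to a DAG in which their union is a component and everything else is unchanged. Let $X$ be a component with a settled node. Call a free node \emph{spare} if it has exactly one parent and at least one settled child. The \emph{capacity} of $X$ is
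\[
\kappa(X)=(k-1)|N|+(k-2)\cdot\#\{\text{spare nodes of }X\},
\]
where $|N|+1$ is the number of nodes of $X$ that are settled or are sources.

\begin{lemma}\label{lem:absorb}
Let $2\le q\le\kappa(X)$, and let $C_1,\dots,C_q$ be other components, $q'$ of which are nontrivial. In one step they can be merged with $X$ into a component $X'$ which has a settled node and satisfies
\[
\kappa(X')\ge(k-1)(|X|-1+q)+(k-2)q'.
\]
\end{lemma}

\begin{proof}
If $C_i$ is trivial, let $w_i$ be its node. Otherwise let $w_i$ be its first non-source in a topological order. If $q\ge|N|$, distribute $w_1,\dots,w_q$ into pairwise disjoint sets $W_u$, giving between $1$ and $k-1$ of them to each $u\in N$ and at most $k-2$ to each spare node. Let $Z$ consist of the spare nodes that receive at least one. If $q<|N|$, put $Z=\emptyset$. Then $\ch[N]$ is a forest, so it has a proper coloring with exactly $q$ colors, and we put $W_u=\{w_i\}$ if $u$ has color $i$. In both cases we obtain a rewiring $\ch\in\dags$ which merges the components, and Theorem~\ref{thm:rewire} applies.

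In $\ch$ every node of $N\cup Z$ is a center. Hence all of $X-r$ is settled, while $r$ is a source. Each $C_i$ contains a further source. These nodes account for the first term of the bound. If $C_i$ is nontrivial, then the parents of $w_i$ are sources and so are pairwise nonadjacent. Thus $w_i$ is either a center or a spare node of $\ch$, and it contributes at least $k-2$ more.
\end{proof}

\begin{example}
Let $k=2$. Join three components, and then absorb as many others as the capacity allows in each step. Among isolated nodes, the growing component has sizes $3,5,9,17,33,\dots$. Among the arcs of a matching, it has sizes $6,12,28,66,158,\dots$. The ratio tends to $1+\sqrt2$ and not to $3$, because only one end of a newly absorbed arc contributes to the capacity in the next step.
\end{example}

\begin{proposition}\label{prop:merge}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Any $p\geq1$ nontrivial components can be merged in at most $\log_\rho p+3$ steps.
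\item A component with $m$ nodes can be merged with any $q$ other components in at most $\log_k\max(1,q/m)+4$ steps.
\end{enumerate}
\end{proposition}

\begin{proof}
If at most three components are involved, one step suffices. Otherwise join three of them by Lemma~\ref{lem:elem}(b), including the given component in part (b). The result $X_0$ has a center and at least two sources. Write $m_i=|X_i|-1$ and $\kappa_i=\kappa(X_i)$, so that $m_0\ge2$ and $\kappa_0\ge2(k-1)$. If more than $\kappa_i$ components remain, absorb exactly $\kappa_i$ of them to obtain $X_{i+1}$. Otherwise finish in one step, by Lemma~\ref{lem:absorb} or by adding a single arc. If we finish from $X_i$, we have used $i+2$ steps.

(a) Lemma~\ref{lem:absorb} gives
\[
m_{i+1}\ge m_i+2\kappa_i,\qquad \kappa_{i+1}\ge(k-1)m_i+(2k-3)\kappa_i .
\]
By \eqref{eq:rho}, the matrix of this system has the eigenvector $(2,\rho-1)$ with eigenvalue $\rho$, and $\kappa_0\ge\rho-1$. So $\kappa_i\ge(\rho-1)\rho^i\ge\rho^i$, and we finish with $i\le\lceil\log_\rho p\rceil$.

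(b) Now $m_0\ge m$, $m_{i+1}\ge m_i+\kappa_i$ and $\kappa_{i+1}\ge(k-1)(m_i+\kappa_i)$. Hence $\kappa_{i+1}\ge m_i+\kappa_i\ge k^im$, and we finish with $i\le1+\lceil\log_k\max(1,q/m)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $V_\cg$ be the set of non-isolated nodes of $\cg$, or a single node if $\cg$ is empty, and define $V_\ch$ likewise. By Proposition~\ref{prop:merge}, at most $\log_\rho p(\cg)+3$ steps from $\cg$ make $V_\cg$ a component. At most $\log_k\max(1,m(\ch)/m(\cg))+4$ further steps make $V_\cg\cup V_\ch$ a component. Do the same starting from $\ch$, and apply Proposition~\ref{prop:connected}.
\end{proof}

\section{Lower Bounds from Empty Graphs and Matchings}\label{sec:lower}

\noindent We now show that no other edges of $\cim_{n,k}$ give faster growth rates than rewirings do.

\subsection{A Restriction on All Edges}
Given $\cg,\ch\in\dags$, let $D$ be the set of nodes whose parent sets in $\cg$ and $\ch$ differ. For $B\subseteq[n]$, let $\cg_B$ be the digraph in which the nodes of $B$ have their parents from $\ch$ and all other nodes have their parents from $\cg$. Call $B$ \emph{movable} if $\cg_B$ is acyclic. When a common topological order is imposed, every set is movable, which underlies the product structure found by Xi and Yoshida \cite{XY}.

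\begin{lemma}\label{lem:partition}
Let $\cg$ and $\ch$ be neighbors, and let $B_1,\dots,B_q$ be disjoint movable sets that cover $D$. Then $\cg_{B_i}\sim\ch$ for some $i$.
\end{lemma}

\begin{proof}
Each $\cg_{B_i}$ lies in $\dags$, and \eqref{eq:sum} gives $\sum_i\bc_{\cg_{B_i}}=(q-1)\bc_\cg+\bc_\ch$. By \ref{P1}, every summand is $\bc_\cg$ or $\bc_\ch$, and not all of them are $\bc_\cg$.
\end{proof}

Call a neighbor $\ch$ of $\cg$ \emph{reduced} if it minimizes $|D|$ among the DAGs in $\dags$ equivalent to it. For a reduced neighbor, Lemma~\ref{lem:partition} shows that $D\subseteq B_i$ for some $i$, since $\cg_{B_i}$ differs from $\cg$ only on $D\cap B_i$. Every component $C$ of $\cg$ is movable, because no arc of $\cg_C$ leaves $C$. This gives the following.

\begin{corollary}\label{cor:local}
If $\ch$ is a reduced neighbor of $\cg$, then $D$ lies in a single component of $\cg$.
\end{corollary}

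A \emph{whisker} of $\cg$ is an arc $b\to a$ such that $b$ is adjacent only to $a$, and $b$ is the only parent of $a$. Distinct whiskers are disjoint. The next proposition shows that each whisker lowers by one the number of arcs available for absorbing other components. Its proof plays the two orientations of a whisker against each other.

\begin{proposition}\label{prop:count}
Let $\ch$ be a reduced neighbor of $\cg$, and let $A$ be a union of components of $\cg$ that contains $D$. Let $f$ be the number of whiskers of $\cg$ in $A$, and let $e$ be the number of arcs of $\ch$ between $A$ and its complement. Then
\[
e\le(k-1)|A|+1-f .
\]
\end{proposition}

\begin{proof}
All $e$ arcs point into $D$, and no arc of $\cg$ or $\ch$ leaves $A$. Let $\Sigma$ be the set of initial nodes $b$ of the $f$ whiskers. These are sources of $\cg$. Let $\ch^-$ be obtained from $\ch[A]$ by deleting all arcs that start in $\Sigma$.

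\textbf{Connectivity:} Every component $B$ of $\ch^-$ is movable. Indeed, a directed cycle of $\cg_B$ must meet both $B$ and its complement, and it lies in $A$ because no arc leaves $A$. So it contains an arc from some $x\in A\setminus B$ into $B$. This arc is in $\ch[A]$ but not in $\ch^-$, so $x\in\Sigma\setminus B$. But then $x$ is a source of $\cg_B$, a contradiction. Since $\ch$ is reduced, $D$ lies in a single component of $\ch^-$, which we now call $B$.

\textbf{Counting:} The arcs of $\ch$ that end in $B$ include three disjoint sets: the $e$ arcs from outside $A$, at least $|B|-1$ arcs of $\ch^-$, and the arcs from $\Sigma$ to $B$. Writing $e'$ for the number of arcs of the last kind, we obtain
\begin{equation}\label{eq:count}
e\le(k-1)|A|+1-\Bigl[(k-1)|A\setminus B|+\sum_{v\in B}\bigl(k-|\pa_\ch(v)|\bigr)+e'\Bigr].
\end{equation}
A whisker $b\to a$ contributes at least $1$ to the bracket unless
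\begin{equation}\label{eq:bad}
a,b\in B,\qquad|\pa_\ch(b)|=k,\qquad\text{and $\ch$ has no arc from $b$ to $B$.}
\end{equation}
Different whiskers make separate contributions. So we are done unless some whisker satisfies \eqref{eq:bad}.

\textbf{Reversing a whisker:} Suppose that $b\to a$ satisfies \eqref{eq:bad}. We claim that $\ch$ has no directed path from $b$ to $a$. Such a path would leave $B$ with its first arc, and would later return along an arc from some $x\in A\setminus B$. As before $x\in\Sigma$. But $x$ has a parent in $\ch$, so $x\in D\subseteq B$, a contradiction.

Let $\cg'$ be obtained from $\cg$ by reversing $b\to a$. Then $\cg'\sim\cg$, and $b$ is a sink of $\cg'$. For the pair $\cg',\ch$, the set $\{b\}$ is therefore movable. Its complement is movable by the claim, since the corresponding digraph is $\ch$ with the parent set of $b$ replaced by $\{a\}$. As $k\ge2$, that digraph has fewer arcs than $\ch$ and is not equivalent to it. Lemma~\ref{lem:partition} now gives $\ch\sim\cg'_{\{b\}}$, and comparing skeletons yields $e\le k$. Since $|A|\ge2f$ and $f\ge1$, we have $k\le(2k-3)f+1\le(k-1)|A|+1-f$, as required.
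\end{proof}

\subsection{The Two Growth Rates}

\begin{lemma}\label{lem:ratek}
For all $\cg,\ch\in\dags$ we have $m(\ch)+1\le k^{\dist(\cg,\ch)}(m(\cg)+1)$.
\end{lemma}

\begin{proof}
It suffices to show $m(\ch)\le k\,m(\cg)+1$ for a reduced neighbor $\ch$. If the component containing $D$ is nontrivial, apply Proposition~\ref{prop:count} to the set $A$ of non-isolated nodes, and use $m(\ch)\le|A|+e$. Otherwise $|D|=1$, and at most $k+1$ nodes cease to be isolated. This gives the bound both when $\cg$ is empty and when $m(\cg)\ge2$.
\end{proof}

\begin{lemma}\label{lem:raterho}
Let $\cm$ consist of $\lfloor n/2\rfloor$ disjoint arcs. A DAG at distance $i$ from $\cm$ has at most $8\rho^i$ isolated nodes.
\end{lemma}

\begin{proof}
Call the nontrivial components of $\cm$ \emph{pairs}. Along a path that starts at $\cg_0=\cm$, we choose representatives $\cg_i$ and sets $A_i$ such that $[n]\setminus A_i$ is a union of pairs, each of which is a component of $\cg_i$. Thus $A_i$ contains all isolated nodes of $\cg_i$. Let $A_0$ be the set of unmatched nodes, so $|A_0|\le1$. Let $f_i$ be the number of whiskers of $\cg_i$ in $A_i$, and put
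\[
\Phi_i=\tfrac{\rho+1}{2}|A_i|-f_i .
\]

Represent the next vertex of the path by a reduced neighbor $\ch$ of $\cg_i$. By Corollary~\ref{cor:local}, the set $D$ lies in $A_i$ or in one pair outside $A_i$. Let $A$ be $A_i$, together with that pair in the second case, and let $f$ and $e$ be as in Proposition~\ref{prop:count}. An added pair is itself a whisker, so $\frac{\rho+1}2|A|-f\le\Phi_i+\rho$.

Suppose that $q$ pairs outside $A$ are joined to $A$ in $\ch$, and that $q_1$ of them are joined by exactly one arc. Then $q\le2q-q_1\le e$. Let $A_{i+1}$ be the union of $A$ and these $q$ pairs. No arc of $\ch$ enters such a pair from outside, so the arc within it may be reversed without changing the equivalence class. We can therefore choose $\cg_{i+1}\sim\ch$ so that the $q_1$ pairs are whiskers. By Proposition~\ref{prop:count} and \eqref{eq:rho},
\begin{align*}
\Phi_{i+1}&\le\tfrac{\rho+1}2|A|+(\rho-1)q+(2q-q_1)\le\tfrac{\rho+1}2|A|+\rho e\\
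&\le\Bigl(\tfrac{\rho+1}2+\rho(k-1)\Bigr)|A|+\rho-\rho f
=\rho\Bigl(\tfrac{\rho+1}2|A|-f+1\Bigr)\le\rho(\Phi_i+\rho+1).
\end{align*}
Since $\rho\ge2$, this implies $\Phi_{i+1}+3\rho\le\rho(\Phi_i+3\rho)$. As $\Phi_0\le\rho$, we get $\Phi_i\le4\rho^{i+1}$. Finally, $f_i\le|A_i|/2$ gives $|A_i|\le2\Phi_i/\rho\le8\rho^i$.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{ssec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
\textbf{Upper bound:} Assume $m(\cg)\le m(\ch)$. Since $\rho>k$, we have $\log_\rho p(\cg)\le\log_km(\cg)$. Theorem~\ref{thm:upper} then gives
\[
\dist(\cg,\ch)\le\log_km(\ch)+\log_\rho p(\ch)+64\le\log_kn+\log_\rho n+64 .
\]

\textbf{Lower bound:} We may assume $n\ge4$, since otherwise the bound is negative. Take a shortest path from the empty graph to $\cm$, and let $L$ be its length. Lemma~\ref{lem:ratek} gives $n\le2k^L$, so $i=\lfloor\log_k(n/4)\rfloor$ satisfies $0\le i\le L$. By the same lemma, the DAG reached after $i$ steps has at most $2k^i\le n/2$ non-isolated nodes. So it has at least $n/2$ isolated nodes, and Lemma~\ref{lem:raterho} gives $8\rho^{L-i}\ge n/2$. Therefore
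\[
L\ge\log_k(n/4)-1+\log_\rho(n/16)\ge\log_kn+\log_\rho n-7 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $W$ be the set of nodes outside the shared components, and let $s_i$ be the sequence \eqref{eq:s} of $\cg$.

\textbf{Upper bound:} Order the components of $\cg$ by decreasing size, and begin with the first. In round $i=0,1,\dots$, the current component has at least $s_i$ nodes, and we merge it with the rest of the first $ks_i$ components. This takes at most $5$ steps by Proposition~\ref{prop:merge}(b). After $\tau_\cg(w)$ rounds we have a component $V_\cg$ with at least $w$ nodes, which is a union of at most $kw$ components of $\cg$. Construct $V_\ch$ from $\ch$ in the same way, and put $V=W\cup V_\cg\cup V_\ch$.

Every component of $\ch$ lies in $W$ or is shared. Hence $V\setminus V_\cg$ is a union of at most $w+kw\le k^2w$ components of $\cg$, and $6$ more steps make $V$ a component. The same holds for $\ch$. Outside $V$ the two DAGs are equivalent, so we may take them to be equal there. Proposition~\ref{prop:connected} gives a total of at most $5\tau+12+50$ steps.

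\textbf{Lower bound:} Let $\cg=\cg_0,\dots,\cg_L\sim\ch$ be a shortest path in which each DAG is a reduced neighbor of the preceding one. We construct sets $A_i$, each a union of $q_i$ components of $\cg$, such that all other components of $\cg$ are shared by $\cg$ and $\cg_i$. Begin with $A_0=\emptyset$. By Corollary~\ref{cor:local}, adding at most one component to $A_i$ gives a set $A$ containing all nodes whose parents change in the next step. Thus $|A|\le\sigma_\cg(q_i+1)$. Let $A_{i+1}$ be the union of $A$ and the components joined to it in $\cg_{i+1}$. Proposition~\ref{prop:count} gives
\[
q_{i+1}+1\le k|A|+2\le k^2\sigma_\cg(q_i+1).
\]
Since $s_{j+1}\ge\min(n,ks_j)$, we have $\sigma_\cg(k^2s_j)\le s_{j+2}$ for all $j$. By induction, $\sigma_\cg(q_i+1)\le s_{2i+1}$. As $W\subseteq A_L$, it follows that $\tau_\cg(w)\le2L+1$. By symmetry, $\tau\le4L+2$.
\end{proof}

We record two further consequences with additive error.

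\begin{corollary}\label{cor:more}
The following hold with absolute implied constants.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\cg,\ch\in\dags$ each have at most one nontrivial component, then
\[
\dist(\cg,\ch)=|\log_k m(\cg)-\log_k m(\ch)|+O(1).
\]
In particular, every connected DAG is at distance $\log_kn+O(1)$ from the empty graph.
\item The radius of $\cim_{n,k}$ is $\frac12(\log_kn+\log_\rho n)+O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines Theorem~\ref{thm:upper} and Lemma~\ref{lem:ratek}. For (b), the radius is at least half the diameter. Conversely, put $\Delta=\log_kn+\log_\rho n$, and let $\ch$ be a directed path on $z=\lceil k^{\Delta/2}\rceil\le n$ nodes, with the other nodes isolated. Theorem~\ref{thm:upper} bounds $\dist(\cg,\ch)$ by $\log_kz+64$ if $m(\cg)\le z$, and by $\Delta-\log_kz+64$ otherwise. Both are at most $\Delta/2+65$.
\end{proof}

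\section{Outlook}

The paths constructed here are explicit, but they need not improve a given score, and in general no short path does. To see this, fix a spanning tree $T$ on $[n]$ and maximize
\[
\sum_{S\in E(T)}x_S-n\sum_{S\notin E(T)}x_S
\]
over $\cim_{n,k}$. The vertices with nonnegative value are the indicator vectors of the subforests of $T$, and they form a face which is a cube. So every improving path from the empty graph to the optimum has $n-1$ steps, although their distance is $\log_kn+O(1)$. It would be interesting to know whether, for scores computed from data, rewirings help a greedy search escape local optima.

Theorem~\ref{thm:all} leaves a constant factor open, while Theorem~\ref{thm:diam} and Corollary~\ref{cor:more} leave only an additive constant. A natural route to an additive formula for all pairs is to determine exactly how many components an arbitrary connected DAG can absorb in one step. Lemma~\ref{lem:absorb} and Proposition~\ref{prop:count} settle this to within $k$ when the DAG has a settled node and all its blocks are single nodes or whiskers. We do not know the answer for larger blocks.

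\end{document}
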